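# Optimal Scaling of Pre-Neighbor Spacing Laws for Fixed-Wing UAV Fleets of Unknown Size on a Closed Path

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the coordinated path following scheme of Chen, Cong, Wang, Xu and Shen, each fixed-wing UAV sets its along-path speed by a continuous nondecreasing function of the arc distance to the UAV ahead. We determine, up to absolute constants, how well a common function of this kind can space a fleet evenly on a closed path. The model is kinematic, the path has length $P$, and the available speeds fill an interval of length $\Delta$. Performance is measured by the worst-case time to halve the formation error, and by the gain from speed errors to steady-state formation error. If the fleet size is known, the optimum of both is $\Theta(P/\Delta)$. If one function must serve all fleets of at most $N$ UAVs, it is $\Theta((P/\Delta)\log^2N)$. More generally, for a nondecreasing sequence $T_n$, one function achieves $O(T_n)$ for every fleet size $n$ if and only if $\sum_n(\log n)/(nT_n)<\infty$. The optimal order is attained by a piecewise linear function whose slopes are weighted binary digit sums. The resulting control law respects the forward and angular speed constraints throughout the original coordination set.

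## I. Introduction

### A. Motivation

Chen et al. [1] coordinate speed-constrained UAVs by a rule that needs little information. Inside an invariant *coordination set*, a UAV measures the arc distance $\zeta$ to its *pre-neighbor*, the next UAV ahead, and commands the along-path speed $\chi(\zeta)$. The nondecreasing function $\chi$ is largely left to the designer.

Their convergence proof treats a chain with a leader. Their experiments also include a closed orbit that an additional UAV joins in flight, after which the spacing fluctuates more. That experiment raises two questions:

- Must coordination become slower and more sensitive to speed errors as the fleet grows?
- The function $\chi$ of [1] is centered at the desired spacing, which changes when a UAV joins or leaves. What is lost if one function has to serve every fleet size?

The second question comes from the speed constraints. A fixed-wing UAV has a bounded range of speeds, and all possible spacings must share that range.

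### B. Related Work

The closest work is [1], which extends the hybrid design of [2] to speed-constrained vehicles. Constant-speed aircraft can instead be coordinated by deforming their orbits [3], [4], a mechanism not considered here.

Cyclic pursuit [5] and deployment on a ring have been studied extensively. Martínez et al. [6] prove time bounds of order $n^2$, up to logarithmic factors, for a particular proportional pursuit law. Flocchini et al. [7] study when exact or approximate deployment is possible. Wang et al. [8] obtain order-preserving formations using both adjacent agents. Bamieh et al. [9] establish limits on disturbance rejection for linear local feedback. We know of no earlier result that optimizes over nonlinear pre-neighbor laws serving many fleet sizes with one speed range.

Our proofs borrow three ideas:

- Nonlinearity of the flux damps periodic solutions of conservation laws [10], [11]. Lemma 5 is an estimate of this type for a finite ring, proved with a discrete analogue of backward characteristics [12].
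- The slope-decrement argument in Lemma 4 comes from quantitative affine approximation, as in [13].
- Our construction is suggested by the appearance of the Takagi function in cumulative digit sums [14].

No theorem from these works is needed in the proofs.

### C. Our Contributions

All results concern identical, memoryless, time-invariant spacing functions on a closed path.

- We prove that every continuous nondecreasing function has halving time and disturbance gain $\Omega((P/\Delta)\log^2N)$ for some $n\le N$. The gain bound also holds without monotonicity if the Lipschitz constant is at most $N^{2-\eta}\Delta/P$, with $\eta>0$ fixed.
- For known $n$, we achieve halving time at most $10P/\Delta$ within the class of functions allowed in [1]. In contrast, a function with a fixed derivative at the desired spacing needs time $\Omega(n^2)$.
- For unknown $n$, we construct a function that matches the lower bound. We also characterize the nondecreasing growth rates that one nondecreasing function can achieve for all $n$.

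### D. Paper Organization

Section II sets up the problem. Section III gives the lower bounds, and Section IV the matching control laws. Section V contains an example, and Section VI concludes. The lemmas are proved in the appendices.

### E. Notation

The length of an interval $I$ is $|I|$. For an integer $m\ge1$, let $j(m)=\lfloor\log_2m\rfloor$. Fleet sizes satisfy $n\ge2$.

## II. Spacing Problem for Fixed-Wing UAVs on a Closed Path

### A. System Model and Problem Description

Let $\Gamma$ be a closed $C^2$ path of length $P$ with curvature $|\kappa|\le\kappa_0$. For UAV $i$, let $s_i$ be the arc coordinate of its continuously tracked projection onto $\Gamma$. Let $\phi_i=(\rho_i,\psi_i)$ consist of its lateral and heading errors. With $\kappa_i=\kappa(s_i)$, the model of [1] is

$$\dot s_i=\frac{v_i\cos\psi_i}{1-\kappa_i\rho_i},\qquad \dot\rho_i=v_i\sin\psi_i,\qquad \dot\psi_i=\omega_i-\kappa_i\dot s_i, \tag{1}$$

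$$0<v_{\min}\le v_i\le v_{\max},\qquad |\omega_i|\le\omega_{\max}. \tag{2}$$

We label the UAVs so that $i+1$ is the pre-neighbor of $i$, and put $s_{i+n}=s_i+P$. The *gaps* are $\zeta_i=s_{i+1}-s_i$, and their desired value is $L=P/n$. The coordination set of [1] is

$$\mathcal S_1=\{(\rho,\psi):|\rho|\le R_1,\ |\psi|\le a,\ |\psi+a\rho/R_1|\le a\}.$$

We use the following subset of the parameter conditions in [1].

**Assumption 1.** The parameters satisfy $0<a<\pi/2$, $0<R_1<1/\kappa_0$, $\alpha>0$, $v_m\le v_{\max}$, and

$$v_m\sqrt{(a/R_1)^2+\kappa_0^2}+\alpha\le\omega_{\max},\qquad u_-:=\frac{v_{\min}}{1-\kappa_0R_1}<u_+:=\frac{v_m\cos a}{1+\kappa_0R_1}.$$

We call $\Delta=u_+-u_-$ the *speed margin*.

**Definition 1.** A *spacing function* is a continuous map $\chi:[0,P]\to[u_-,u_+]$. For $d\ge0$, a *$d$-trajectory* is a Lipschitz motion on $t\ge0$ with positive gaps such that

$$|\dot s_i-\chi(\zeta_i)|\le d\quad\text{for all }i\text{ and almost all }t. \tag{3}$$

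The *formation error* is the largest error in arc distance between two UAVs:

$$E=\max_i(s_i-iL)-\min_i(s_i-iL).$$

It satisfies $\max_i|\zeta_i-L|\le E<P$.

**Definition 2.** The *disturbance gain* $G_n$ is the supremum of $d^{-1}\limsup_{t\to\infty}E(t)$ over all $d>0$ and all $d$-trajectories of $n$ UAVs. For nondecreasing $\chi$, the *halving time* $\tau_n$ is the infimum of all $T$ such that $E(T)\le E(0)/2$ on every $0$-trajectory. Either quantity may be infinite.

**Lemma 1.** Let $\chi$ be nondecreasing. Each initial configuration with positive gaps has a unique $0$-trajectory. Along it, $E$ is nonincreasing and $\min_i\zeta_i$ is nondecreasing. Moreover, $G_n\le4\tau_n$.

*Proof:* See Appendix A. ∎

It therefore suffices to bound $G_n$ from below and $\tau_n$ from above. A finite halving time gives $E(t)\le2^{1-t/\tau_n}E(0)$ on $0$-trajectories.

Every nondecreasing spacing function can be flown, using the following continuous variant of the law in [1]. With $\vartheta_i=\psi_i+a\rho_i/R_1$, set

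$$v_i=\frac{1-\kappa_i\rho_i}{\cos\psi_i}\chi(\zeta_i),\qquad \omega_i=\kappa_i\chi(\zeta_i)-\frac a{R_1}v_i\sin\psi_i-\frac\alpha a\vartheta_i. \tag{4}$$

**Lemma 2.** Let Assumption 1 hold and let $\chi$ be nondecreasing. Suppose $\phi_i(0)\in\mathcal S_1$ and $\zeta_i(0)>0$ for all $i$. Then (4) satisfies (2), keeps every $\phi_i$ in $\mathcal S_1$, and gives $\phi_i\to0$. The projections follow a $0$-trajectory, so no overtaking occurs.

*Proof:* See Appendix B. ∎

**Problem 1 (Spacing with Unknown Fleet Size).** Determine how small $\tau_n$ and $G_n$ can be made, simultaneously for many $n$, by a single spacing function.

**Remark 1.** The lower bounds do not depend on the form (4). On a circle, consider any common feedback $(\rho,\psi,\kappa,\zeta)\mapsto(v,\omega)$ that keeps $\phi=0$ invariant and whose speed there is continuous in $\zeta\in[0,P]$. Its restriction to $\phi=0$ is a spacing function with range in $[v_{\min},v_{\max}]$. Our lower bounds apply to this function, under their stated hypotheses, with $\Delta=v_{\max}-v_{\min}$.

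### B. The Challenge from Speed Constraints

Where $\chi$ is nearly affine, a small speed error can sustain a large wave around the ring.

**Lemma 3.** Let $0<p<L$, and suppose $|\chi(\zeta)-b-c(\zeta-L)|\le\delta$ whenever $|\zeta-L|\le p$. Then

$$\delta+\frac{\pi|c|p}{n}\ge\frac{np}{2\pi G_n}. \tag{5}$$

*Proof:* See Appendix C. ∎

**Proposition 1.** Every spacing function has $G_n\ge P/(\pi\Delta)$. If $\chi$ is differentiable at $L$, then $G_n\ge n^2/(2\pi^2|\chi'(L)|)$.

*Proof:* For the first bound, take $c=0$ and $\delta=\Delta/2$, and let $p\uparrow L$. For the second, use the tangent at $L$, so that $\delta=o(p)$, and let $p\downarrow0$. ∎

A good function must thus depart from its chords near every possible spacing and at many scales. We next show how much speed margin this consumes.

Subtracting $u_-t$ from all $s_i$, and measuring length in units of $P$ and time in units of $P/\Delta$, gives $P=1$ and $0\le\chi\le1$. We use these *normalized units* in Lemmas 4–6 and in the constructions and proofs of Sections III and IV. Theorems are stated in physical units.

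## III. Lower Bounds for Unknown Fleet Size

### A. Nondecreasing Spacing Functions

The main estimate concerns one *octave* of fleet sizes, $M\le n\le2M$.

**Lemma 4.** Let $M\ge4$ be an integer, and suppose $G_n\le G<\infty$ for $M\le n\le2M$. Let $f$ be continuous and monotone on $I_0=[1/(2M),1/M]$, with $|\chi-f|\le\varepsilon$ there. Then

$$\left|f\Big(\frac1M\Big)-f\Big(\frac1{2M}\Big)\right|\ge\frac{\ln Q}{45\,G},\qquad Q=\min\Big\{\frac M4,\ \frac1{32\pi\varepsilon G}\Big\},$$

where $Q=M/4$ if $\varepsilon=0$.

*Proof:* See Appendix D. ∎

**Theorem 1 (Sharing the Speed Margin).** Every nondecreasing spacing function satisfies

$$\sum_{j\ge3}\frac{j-2}{\max_{2^j\le n\le2^{j+1}}G_n}\le65\,\frac\Delta P. \tag{6}$$

In particular, if $J=\lfloor\log_2N\rfloor\ge4$, then

$$4\max_{n\le N}\tau_n\ \ge\ \max_{n\le N}G_n\ \ge\ \frac{(J-2)(J-3)}{130}\,\frac P\Delta.$$

*Proof:* Apply Lemma 4 with $f=\chi$, $\varepsilon=0$ and $M=2^j$. Octaves with infinite gain contribute zero to (6). The increments of $\chi$ over the intervals $[2^{-j-1},2^{-j}]$ sum to at most $1$. Since $45/\ln2<65$, this gives (6). For the last statement, keep the terms $3\le j\le J-1$ and use Lemma 1. ∎

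**Remark 2.** One logarithm counts the octaves. The other counts the scales between the width of an octave, about $P/n$, and the distance between neighboring target spacings, about $P/n^2$. All waves used in the proof have amplitude at least $L/(4\pi)$, so the bound is not caused by negligibly small errors.

### B. Spacing Functions Without Monotonicity

A nonmonotone function could reuse the same speeds in different octaves. Under a bound on its slope, this does not improve the order.

**Theorem 2.** For each $\eta\in(0,1)$ there is $N_0$ with the following property. If $N\ge N_0$ and the spacing function $\chi$ has Lipschitz constant at most $N^{2-\eta}\Delta/P$, then

$$\max_{n\le N}G_n\ge\frac{\eta^2}{720}\,\frac P\Delta\ln^2N.$$

*Proof:* Put $G=\max_{n\le N}G_n$. We may assume $G\le\ln^2N$. For integers $k,l\ge1$ with $k+l\le N$, consider the segment

$$\mathcal R_{k,l}=\{(x,y):0<x<y,\ kx+ly=1\}.$$

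If $\chi(x)=\chi(y)$ at one of its points, then $k$ gaps $x$ and $l$ gaps $y$ persist without disturbance. This would give $G_{k+l}=\infty$. Hence $\chi(y)-\chi(x)$ has a constant nonzero sign on each segment.

Let $K=\lfloor(N-1)/2\rfloor$. For $2\le k<K$, the segment $\mathcal R_{k+4,k-1}$ meets $\mathcal R_{k,k}$ where $y=4x$, and meets $\mathcal R_{k+1,k+1}$ where $2y=3x$. The sign is therefore the same on all $\mathcal R_{k,k}$ with $2\le k\le K$.

Put $L_k=1/(2k)$. Choose $x_K\in(L_{K+1},L_K)$ and define $x_{k-1}=2L_k-x_k$ for $k=K,\dots,2$. Since $L_k-L_{k+1}<L_{k-1}-L_k$, induction gives $x_k\in(L_{k+1},L_k)$. Also $(x_k,x_{k-1})\in\mathcal R_{k,k}$. Thus the piecewise linear interpolant $f$ of $\chi$ at the points $x_k$ is monotone. Its domain contains $[1/(2K),1/4]$.

Let $M$ be a power of two in $[N^{1-\eta/4},N/4]$. If $[x_k,x_{k-1}]$ meets $[1/(2M),1/M]$, then $k+1>M/2$. Its length is then less than $1/(k(k+1))\le8/M^2$. So Lemma 4 applies with $\varepsilon=8N^{-\eta/2}$.

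For large $N$ we have $Q\ge N^{\eta/4}$, and there are at least $(\eta/4)\ln N$ choices of $M$. Summing the increments of $f$ gives $1\ge\eta^2\ln^2N/(16\cdot45\,G)$. ∎

## IV. Control Laws Attaining the Lower Bounds

### A. A Convergence Criterion and Known Fleet Size

For $0<|p|\le L/4$, define the chord slope

$$c_p=\frac{\chi(L+p)-\chi(L)}p.$$

Informally, a wave that loses little amplitude must travel through the fleet at speed close to $c_p$ for every $p$ on its own scale. If two such slopes differ enough, the wave has to decay.

**Lemma 5.** Let $\chi$ be nondecreasing and locally Lipschitz on $(0,1]$, and let $T>0$. Suppose that for each $r\in(0,L/4]$ there are $p,q$ with $0<|p|,|q|\le r$ and

$$T\,|c_p-c_q|\ge n\Big(3+\frac r{|p|}+\frac r{|q|}\Big). \tag{7}$$

Then $\tau_n\le4T$.

*Proof:* See Appendix E. ∎

**Theorem 3 (Known Fleet Size).** Let $\chi(0)=u_-$. Give $\chi$ slope $\Delta/L$ on $[3L/4,L]$, slope $3\Delta/L$ on $[L,5L/4]$, and slope zero elsewhere. Then $\tau_n\le10P/\Delta$ and $G_n\le40P/\Delta$.

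*Proof:* The total increment of $\chi$ is $\Delta$. In normalized units, $p=r$ and $q=-r$ give $c_p-c_q=2n$. Hence (7) holds with $T=5/2$. Apply Lemmas 5 and 1. ∎

This function has all three properties required of $\chi$ in [1, Section III-B]. By Proposition 1, it is optimal up to an absolute factor.

### B. Control Law for Unknown Fleet Size

Let $g(m)$ be the number of ones in the binary expansion of $m$, with the last digit counted three times. Choose weights satisfying

$$\lambda_0\ge\lambda_1\ge\dots\ge0,\qquad \sum_{j\ge0}(j+3)\lambda_j\le2. \tag{8}$$

In normalized units, define

$$\chi(\zeta)=\int_0^\zeta 2^{j(m)}\lambda_{j(m)}\,g(m)\,dz,\qquad m=\lfloor1/z\rfloor. \tag{9}$$

The physical speed command is $u_-+\Delta\chi(\zeta/P)$. Its slope is set by the binary digits of the fleet size that a UAV would guess from its own gap.

The integrand in (9) is at most $2^j\lambda_j(j+3)$ on $(2^{-j-1},2^{-j}]$. Hence $\chi(1)\le\frac12\sum_j(j+3)\lambda_j\le1$. So $\chi$ is a nondecreasing spacing function, and it is locally Lipschitz on $(0,1]$.

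**Lemma 6.** If $\lambda_{j(n)}>0$, then (9) satisfies the hypothesis of Lemma 5 with $T=1000/\lambda_{j(n)}$.

*Proof:* See Appendix F. ∎

We can now solve Problem 1 for nondecreasing functions.

**Theorem 4 (Optimal Scaling).** Consider nondecreasing spacing functions.

i) For $N\ge2$, with absolute implied constants,

$$\inf_\chi\max_{n\le N}\tau_n=\Theta\Big(\frac P\Delta\log^2N\Big),\qquad \inf_\chi\max_{n\le N}G_n=\Theta\Big(\frac P\Delta\log^2N\Big).$$

ii) Let $0<T_2\le T_3\le\cdots$. There is a single $\chi$ with $\sup_n\tau_n/T_n<\infty$ if and only if

$$\sum_{n\ge2}\frac{\ln n}{nT_n}<\infty. \tag{10}$$

The same statement holds with $G_n$ in place of $\tau_n$.

iii) Under Assumption 1, law (4) realizes these halving times from every initial state with positive gaps and all $\phi_i\in\mathcal S_1$. It satisfies (2), prevents overtaking, and gives $\phi_i\to0$ and $\zeta_i\to P/n$.

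*Proof:* i) The lower bounds follow from Theorem 1, and from Proposition 1 and Lemma 1 when $N<16$. For the upper bounds, let $J=\lfloor\log_2N\rfloor$. Take $\lambda_j=4/((J+1)(J+6))$ for $j\le J$, and $\lambda_j=0$ otherwise. Then (8) holds, and Lemmas 5 and 6 give

$$\tau_n\le1000(J+1)(J+6)\qquad(n\le N).$$

Lemma 1 gives the bound on $G_n$.

ii) Since $T_n$ is nondecreasing, grouping terms by octaves shows that (10) is equivalent to $\sum_{j\ge1}j/T_{2^j}<\infty$.

Suppose $G_n\le CT_n$ for all $n$. The $j$th denominator in (6) is then at most $CT_{2^{j+1}}$, so the series converges. By Lemma 1, the same follows from $\tau_n\le CT_n$.

Conversely, suppose the series converges. Take $\lambda_j=c/T_{2^j}$ for $j\ge1$ and $\lambda_0=\lambda_1$, with $c>0$ small enough for (8). Then $G_n/4\le\tau_n\le4000\,T_n/c$.

iii) Apply Lemma 2 to (9). ∎

**Remark 3.** For every $\eta>0$, one function achieves $\tau_n=O(\ln^2n\,(\ln\ln n)^{1+\eta})$ as $n\to\infty$. By (6), no nondecreasing function achieves $O(\ln^2n\,\ln\ln n)$.

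**Remark 4.** The function used in part i) has Lipschitz constant at most $4N\Delta/((J+1)P)$. By Proposition 1, a differentiable function with the same slope bound has $G_N\ge N(J+1)P/(8\pi^2\Delta)$. The improvement therefore does not come from a larger feedback gain.

## V. Illustrative Example

The circle simulation in [1] has $P=2000\pi$ m and six UAVs, so $L\approx1047$ m. Its function is constant below $L-6$ m and has slope $0.475\ \mathrm{s}^{-1}$ at $L$.

With a seventh UAV, the target spacing of about $898$ m lies in the constant part. Without retuning, small spacing errors are then never corrected. If the function is re-centered for each $n$ with the same slope, Proposition 1 gives $G_n\ge n^2/9.4$ seconds.

For $N=7$, the function in the proof of Theorem 4(i) is constant below $P/8$. It has the following slopes on the intervals $P/(m+1)<\zeta<P/m$.

| $m$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
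|---|---|---|---|---|---|---|---|
| $g(m)$ | 3 | 1 | 4 | 1 | 4 | 2 | 5 |
| Slope, in units of $\Delta/P$ | 1/2 | 1/3 | 4/3 | 2/3 | 8/3 | 4/3 | 10/3 |

It serves every fleet of two to seven UAVs without retuning. Our constants are not optimized, and we claim no advantage in convergence speed at such small sizes.

## VI. Conclusion

For common nondecreasing pre-neighbor laws on a closed path, the optimal halving time and disturbance gain have order $P/\Delta$ when the fleet size is known. Serving all sizes up to $N$ multiplies both by a factor of order $\log^2N$. Both orders are attained on the coordination set of [1].

The lower bounds do not cover controllers that use memory, a clock, absolute position, further neighbors, or deliberate departures from the path. The upper bounds do not model actuator lag. Our law brings every gap within a fixed fraction of $L$ in time $O((P/\Delta)\log^3N)$, and we leave open whether the third logarithm is necessary for that task.

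## Appendix A: Proof of Lemma 1

Extend $\chi$ to $\mathbb R$ by constants. The system $\dot s_i=\chi(\zeta_i)$ then has global solutions. Let $\tilde s$ be one of them, and let $s$ satisfy (3).

At an index maximizing $s_i-\tilde s_i$, we have $\zeta_i\le\tilde\zeta_i$, and hence $\chi(\zeta_i)\le\chi(\tilde\zeta_i)$. So $\max_i(s_i-\tilde s_i)$ has derivative at most $d$ almost everywhere. Likewise, the minimum has derivative at least $-d$.

For $d=0$ this gives uniqueness. Comparison with the solution $iL+\chi(L)t$ shows that $E$ is nonincreasing. Comparison of $(s_{i+1})_i$ with $(s_i)_i$ shows that the smallest gap is nondecreasing.

Now let $T>\tau_n$. Compare a $d$-trajectory with the $0$-trajectory that agrees with it at time $t$. This gives $E(t+T)\le E(t)/2+2dT$. Since $E$ is bounded, $\limsup E\le4dT$. ∎

## Appendix B: Proof of Lemma 2

We omit the index $i$. While $|\rho|<1/\kappa_0$ and $|\psi|<\pi/2$, equations (1) and (4) give $v>0$ and

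$$\dot s=\chi(\zeta),\qquad \dot\vartheta=-\frac\alpha a\vartheta,\qquad \dot\psi=-\frac a{R_1}v\sin\psi-\frac\alpha a\vartheta.$$

Thus $|\vartheta|\le a$ persists. If $\rho>R_1$, then $\psi=\vartheta-a\rho/R_1<0$ and $\dot\rho<0$. By symmetry, $|\rho|\le R_1$ persists. If $\psi>a$, then $\vartheta>0$ and $\dot\psi<0$. By symmetry, $|\psi|\le a$ persists. So $\mathcal S_1$ is invariant, and the gaps stay positive by Lemma 1.

On $\mathcal S_1$, the definitions of $u_\pm$ give $v_{\min}\le v\le v_m$ and $\chi\le v_m\cos\psi$. By the Cauchy–Schwarz inequality and Assumption 1,

$$|\omega|\le v_m\Big(\kappa_0\cos\psi+\frac a{R_1}|\sin\psi|\Big)+\alpha\le\omega_{\max}.$$

Fix a small $\varepsilon>0$. Eventually $|\vartheta|\le\varepsilon$. From then on, $|\rho|$ decreases at rate at least $v_{\min}\sin\varepsilon$ whenever $a|\rho|/R_1\ge2\varepsilon$. Hence $\rho\to0$, and so $\psi\to0$. ∎

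## Appendix C: Proof of Lemma 3

Put $\theta=2\pi/n$ and $A=p/(2\sin(\pi/n))\ge np/(2\pi)$. Define

$$s_i(t)=iL+bt+A\cos\varphi_i,\qquad \varphi_i=i\theta+ct\sin\theta.$$

Then

$$\zeta_i-L=-A\sin\theta\sin\varphi_i-A(1-\cos\theta)\cos\varphi_i.$$

This has absolute value at most $p$, so the gaps are positive. Moreover,

$$|\dot s_i-b-c(\zeta_i-L)|\le|c|A(1-\cos\theta)=|c|p\sin(\pi/n).$$

The motion is therefore a $d$-trajectory for every $d\ge\delta+\pi|c|p/n$.

We have $\sum_{i=1}^n\cos\varphi_i=0$, and $\cos\varphi_0=1$ at arbitrarily large times. Hence $\limsup E\ge A$, which proves (5). ∎

## Appendix D: Proof of Lemma 4

We may assume $Q>1$. Put

$$h=|I_0|/Q=\max\{2/M^2,\ 16\pi\varepsilon G/M\}.$$

For a closed interval $I\subset I_0$, let $\mu(I)$ be the absolute slope of the chord of $f$ over $I$. Let $\delta(I)$ be the largest deviation of $f$ from that chord. Write $\mu_0=\mu(I_0)$.

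*Step 1: $f$ deviates from its chords.* Suppose $|I|\ge h$ and $\mu(I)\le\mu_0$. The points $1/n$, $M\le n\le2M$, divide $I_0$ into pieces shorter than $1/M^2$. One of these points therefore lies in the middle half of $I$. Apply Lemma 3 there, with the chord of $f$ and with $p=|I|/4$:

$$\delta(I)+\varepsilon+\frac{\pi\mu_0p}M\ge\frac{Mp}{2\pi G}.$$

The choice of $h$ gives $\varepsilon\le Mp/(4\pi G)$. Hence

$$\delta(I)\ge\gamma|I|,\qquad \gamma:=\frac M{16\pi G}-\frac{\pi\mu_0}{4M}.$$

*Step 2: each deviation gives a smaller slope.* We claim that $\mu_0\ge e\gamma\ln Q$. This is trivial if $\gamma\le0$, so let $\gamma>0$.

Split an interval $I$ as in Step 1 at a point of largest deviation. Since $f$ is monotone, one of the two pieces, $I'$, satisfies

$$0\le\mu(I')=\mu(I)-\frac{\delta(I)}{|I'|}\le\mu(I)-\gamma\frac{|I|}{|I'|}.$$

Start from $I_0$ and repeat while the length is at least $h$. Each step lowers $\mu$ by at least $\gamma$, so the process ends at some $I_k$ with $|I_k|<h$. Using $x\ge e\ln x$, we get

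$$\mu_0\ge\gamma\sum_{i<k}\frac{|I_i|}{|I_{i+1}|}\ge e\gamma\ln\frac{|I_0|}{|I_k|}\ge e\gamma\ln Q.$$

*Step 3: conclusion.* Substitute $\gamma$ and use $e\ln Q\le Q\le M/4$. This gives

$$\Big(1+\frac\pi{16}\Big)\mu_0\ge\frac{eM\ln Q}{16\pi G}.$$

The absolute increment of $f$ over $I_0$ is $\mu_0/(2M)$. The lemma follows because $2\pi(16+\pi)/e<45$. ∎

## Appendix E: Proof of Lemma 5

Since $(5/6)^4<1/2$, it suffices to prove $E(T)\le\frac56E(0)$ on every $0$-trajectory with $E(0)>0$. Put $r=E(0)/(4n)<L/4$, and choose $p,q$ satisfying (7).

*Step 1: discretization.* Redefine $\chi$ to be constant below $\min\{3L/4,\min_i\zeta_i(0)\}$ and above $1$, keeping it continuous. This changes neither the trajectory nor $c_p,c_q$, and it makes $\chi$ globally Lipschitz.

Put $H(z)=\chi(L+z)-\chi(L)$ and $w_i=s_i-iL-\chi(L)t$. Then $w$ is $n$-periodic in $i$, and $\dot w_i=H(w_{i+1}-w_i)$. Consider the Euler scheme

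$$w_i^{k+1}=w_i^k+hH(w_{i+1}^k-w_i^k),\qquad w^0=w(0),\quad h=T/K,$$

with $K$ so large that $h\operatorname{Lip}(H)\le1$. Since $H$ is nondecreasing, for every real $z$,

$$w_i^{k+1}-hH(z)\ \text{ lies between }\ w_i^k\ \text{ and }\ w_{i+1}^k-z. \tag{11}$$

Let $w^+$ and $w^-$ be the maximum and minimum of $w^K$. Put $W=w^+-w^-$ and $D=E(0)-W$. The scheme converges as $K\to\infty$, so it suffices to show $D\ge E(0)/6$.

Suppose instead that $D<E(0)/6=2nr/3$. Then

$$W=4nr-D>2nr+2D. \tag{12}$$

By (11) with $z=0$, the maximum of $w^k$ is nonincreasing in $k$ and the minimum is nondecreasing. Thus $D\ge0$, and

$$w^--D\le w_i^k\le w^++D\qquad(0\le k\le K). \tag{13}$$

*Step 2: backward paths.* Choose indices $U_0,V_0$ with $w^K_{U_0}=w^+$, $w^K_{V_0}=w^-$ and $0<U_0-V_0<n$. Let $z\in\{p,q\}$, so that $H(z)=zc_z$.

By (11), at least one of the following holds:

$$w_i^k\ge w_i^{k+1}-hzc_z,\qquad w_{i+1}^k\ge w_i^{k+1}-hzc_z+z.$$

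The same is true with both inequalities reversed. Going backward in time, we obtain index sequences $U_k^z$ and $V_k^z$, $0\le k\le K$. They start at $U_0$ and $V_0$, have increments in $\{0,1\}$, and satisfy

$$w^{K-k}_{U_k^z}\ge w^++zX_k^z,\qquad w^{K-k}_{V_k^z}\le w^-+zY_k^z, \tag{14}$$

where

$$X_k^z=U_k^z-U_0-c_zkh,\qquad Y_k^z=V_k^z-V_0-c_zkh.$$

By (13), $zX_k^z\le D$ and $zY_k^z\ge-D$.

*Step 3: the paths cannot meet.* Say that $U^z$ and $V^{z'}$ *meet* at step $k$ if $U_k^z-V_k^{z'}\in\{0,n\}$. At a meeting, periodicity and (14) give

$$W\le z'Y_k^{z'}-zX_k^z. \tag{15}$$

The difference $U_k^z-V_k^{z'}$ starts in $\{1,\dots,n-1\}$ and changes by at most one per step. So, up to and including the first meeting,

$$|X_k^z-Y_k^{z'}+(c_z-c_{z'})kh|<n. \tag{16}$$

First take $z'=z$. At a first meeting, (15) and (16) would give $W<nr$, contrary to (12). Hence $|X_k^z-Y_k^z|<n$ for all $k$. Together with $zX_k^z\le D$ and $zY_k^z\ge-D$, this gives

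$$|zX_k^z|,\ |zY_k^z|\le D+n|z|. \tag{17}$$

Now take $(z,z')=(p,q)$. At a meeting, (15) and (17) would give $W\le2D+2nr$, again contrary to (12). So (16) holds at $k=K$. Using (17) and $D<nr$, we obtain

$$T|c_p-c_q|<3n+\frac D{|p|}+\frac D{|q|}\le n\Big(3+\frac r{|p|}+\frac r{|q|}\Big).$$

This contradicts (7). ∎

## Appendix F: Proof of Lemma 6

Write $\lambda=\lambda_{j(n)}$ and fix $0<r\le1/(4n)$. Call $(1/(m+1),1/m)$ *cell $m$*.

*Case 1: $rn^2<12$.* Take $p=-q=\min\{r,1/(n(n+1))\}$, which is at least $r/18$. Then $c_p$ and $c_q$ are the slopes on cells $n-1$ and $n$.

Suppose $n$ is not a power of two, so that $j(n-1)=j(n)$. For odd $n$, we have $g(n)-g(n-1)=3$. For even $n$ with $\nu$ trailing binary zeros, this difference is $-\nu-1$. In both cases $|c_p-c_q|\ge2^{j(n)+1}\lambda\ge n\lambda$.

If $n=2^j$, then $g(n-1)=j+2$ and $g(n)=1$. Since $\lambda_{j-1}\ge\lambda$,

$$c_p-c_q\ge2^{j-1}\lambda(j+2)-2^j\lambda\ge n\lambda/2.$$

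So the left side of (7) is always at least $500n$, while the right side is at most $39n$.

*Case 2: $rn^2\ge12$.* The map $\zeta\mapsto1/\zeta$ sends $[L+r/2,L+r]$ to a subinterval of $[4n/5,n]$ of length

$$\ell=\frac{rn^2/2}{(1+rn)(1+rn/2)}\ge\frac{rn^2}3\ge4.$$

Choose a power of two $B\ge1$ with $\ell/8<B\le\ell/4$. The image interval contains $[m_0,m_0+2B]$ for some multiple $m_0$ of $2B$. Also $B\le n/20\le m_0/16$.

The integers $m_0\le m<m_0+2B$ share one value of $j(m)$, which is at most $j(n)$. They therefore share the factor

$$\beta=2^{j(m)}\lambda_{j(m)}\ge2n\lambda/5.$$

Consider the two intervals

$$I_1=\Big[\frac1{m_0+B},\frac1{m_0}\Big],\qquad I_2=\Big[\frac1{m_0+2B},\frac1{m_0+B}\Big].$$

Both lie in $[L+r/2,L+r]$ and have length at least $B/n^2\ge r/24$. On each, the chord slope of $\chi$ is $\beta$ times the mean of $g$ over its $B$ cells, weighted by the cell lengths $1/(m(m+1))$. We compare the two means digit by digit.

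- Digits of place value greater than $B$ agree on the two intervals.
- The digit of place value $B$ is $0$ on $I_1$ and $1$ on $I_2$.
- For a place value $t<B$, pair each $m$ whose digit is $0$ with $m+t$. The weight of $m+t$ divided by that of $m$ lies in $[1-2t/m_0,1]$. On either interval, the weighted mean of this digit thus lies in $[1/2-t/m_0,1/2]$.

Counting the last digit three times, the lower digits change the difference of the means by at most $(B+1)/m_0\le1/8$. The two chord slopes therefore differ by at least $7\beta/8\ge7n\lambda/20$.

Let $p$ and $q$ maximize and minimize $c_z$ over $z\in[r/2,r]$. Put $\sigma=c_p-c_q$ and $\bar c=(c_p+c_q)/2$. For these $z$,

$$|\chi(L+z)-\chi(L)-\bar cz|\le\sigma r/2.$$

Each of the two chord slopes is thus within $24\sigma$ of $\bar c$. Hence $48\sigma\ge7n\lambda/20$, that is, $\sigma\ge7n\lambda/960$. With $T=1000/\lambda$, we conclude that

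$$T\sigma\ge7n\ge n(3+r/p+r/q).$$

This is (7). ∎

## References

[1] H. Chen, Y. Cong, X. Wang, X. Xu, and L. Shen, "Coordinated path following control of fixed-wing unmanned aerial vehicles," arXiv:1906.05453, 2019.

[2] Y. Lan, G. Yan, and Z. Lin, "Synthesis of distributed control of coordinated path following based on hybrid approach," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[3] H. Garcia de Marina, Z. Sun, M. Bronz, and G. Hattenberger, "Circular formation control of fixed-wing UAVs with constant speeds," arXiv:1703.07736, 2017.

[4] D. Vela Calcerrada, J. Bautista Villar, J. Hinojosa Hidalgo, and H. García de Marina, "Distributed guidance for the coordination of fixed-wing drones on elliptic paths," arXiv:2612.40599.

[5] J. A. Marshall, M. E. Broucke, and B. A. Francis, "Formations of vehicles in cyclic pursuit," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[6] S. Martínez, F. Bullo, J. Cortés, and E. Frazzoli, "Synchronous robotic networks and complexity of control and communication laws," arXiv:math/0501499, 2005.

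[7] P. Flocchini, G. Prencipe, and N. Santoro, "Self-deployment of mobile sensors on a ring," *Theor. Comput. Sci.*, vol. 402, 2008.

[8] C. Wang, G. Xie, and M. Cao, "Forming circle formations of anonymous mobile agents with order preservation," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[9] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[10] P. D. Lax, "Hyperbolic systems of conservation laws II," *Comm. Pure Appl. Math.*, vol. 10, 1957.

[11] C. Bourdarias, M. Gisclon, and S. Junca, "Fractional BV spaces and first applications to scalar conservation laws," arXiv:1302.1650, 2013.

[12] C. M. Dafermos, "Generalized characteristics and the structure of solutions of hyperbolic conservation laws," *Indiana Univ. Math. J.*, vol. 26, 1977.

[13] S. Bates, W. B. Johnson, J. Lindenstrauss, D. Preiss, and G. Schechtman, "Affine approximation of Lipschitz functions and nonlinear quotients," *Geom. Funct. Anal.*, vol. 9, 1999.

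[14] H. Delange, "Sur la fonction sommatoire de la fonction « somme des chiffres »," *Enseign. Math.*, vol. 21, 1975.
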